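# STOCHASTIC SIMULATION ON PACKING CONSTRAINT SETS OF NEARLY LINEAR WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonnegative matrix with $d$ columns and $r\le 2^d$ rows. If at least $Cd\log(dr)\log^6 d$ copies of each item, taken alone, satisfy $A\mathbf x\le\mathbf b$, then the nearest-neighbor walk on the nonnegative integer solutions has relaxation time $O(d^3D^2)$, where $D$ is the largest coordinate sum of a solution. Under the same condition the solutions can be approximately counted in randomized polynomial time. With only $d^{1-\varepsilon}$ copies and at most $d^2$ constraints, the walk can be superpolynomially slow and approximate counting is NP-hard.

**Key words.** Markov chains, eigenvalues, packing constraints, approximate counting, quadrature

**AMS subject classifications.** 60J10, 68W20, 90C10

## 1. Introduction.

We study the Markov chain that adds or removes one item at a time in a packing problem, and the circumstances in which it converges in time polynomial in the dimension.

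Dinwoodie [4, Proposition 3.1] bounded the relaxation time of this chain on $S=\{\mathbf x\in Z_+^d:A\mathbf x\le \mathbf b\}$ by $d2^{d+1}D^2|B|/|S|$. Here $D$ is the largest coordinate sum on $S$, and $B$ is the smallest box of lattice points containing $S$. The order $D^2$ agrees with the fixed-dimensional results of [2], but $|B|/|S|$ can be about $d!$. Some exponential factor is unavoidable, since the independent sets of any graph form such a set $S$. In that example, however, only one copy of each item fits. We ask how many copies must fit before the exponential factor disappears. This number is the *width* of the system.

Earlier results are of two kinds. Those of [5], [6], and [12] need no condition on the width, but their running times grow at least exponentially with the number $r$ of constraints. Those which allow many constraints compare the lattice with the continuum one cell at a time. The closest is the theorem of Kannan and Vempala [9], which samples and counts the lattice points of a polytope containing a ball of radius of order $d\sqrt{\log F}$, where $F$ is the number of facets. A simplex of width $t$ has inradius of order $t/d$, so this covers all packing systems of a given width only when the width is at least of order $d^2$. The grid walks of [1] and [7] similarly use a density that is nearly constant on each cell.

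Our main result, Theorem 4.1, is that width $Cd\log(dr)\log^6d$ suffices when $r\le e^d$. For polynomially many constraints this is $O(d\log^7 d)$, and the polytope may then have polylogarithmic inradius. Example 4.1 shows that width of order $d/\log d$ is necessary, already with $d/2$ constraints. Example 4.2 shows that the condition must depend on $r$. Propositions 4.1 and 4.2 locate the same threshold $d^{1+o(1)}$ for approximate counting by any method.

At these widths a constant fraction of $S$ need not lie away from the coordinate hyperplanes, and Lebesgue measure is a poor model for the lattice. We replace it by a product measure that reproduces lattice sums to high order while retaining enough concavity for a Poincaré inequality of Klartag [10]. The construction uses two standard tools, the exactness of spline sums [13] and local polynomial fits joined by a partition of unity [11].

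We now fix notation. Let $d\ge2$, let $A$ be a nonnegative $r\times d$ matrix with no zero column, and let $\mathbf b>0$. Write $\alpha_j$ for row $j$ of $A$ divided by $b_j$, and put

$$N(\mathbf x)=\max_j\langle\alpha_j,\mathbf x\rangle,\qquad S=\{\mathbf x\in Z_+^d:N(\mathbf x)\le1\},\qquad t_i=1/\max_j\alpha_{ji}.$$

Thus $\lfloor t_i\rfloor$ copies of item $i$ fit. The width is $t_{\min}=\min_i t_i$, and $t_{\max}=\max_it_i<D+1$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 2. The algorithm.

From $\mathbf x\in S$, choose one of the $2d$ vectors $\pm\mathbf e_i$ uniformly, and add it if the result is in $S$. The transition matrix $K$ is symmetric and irreducible. Let $\gamma$ be one minus its second largest eigenvalue, so that $1/\gamma$ is the relaxation time. For $f:S\to\mathbf R$ put $\|f\|^2=\sum_Sf^2$ and

$$\mathcal E_i(f)=\sum_{\mathbf x,\,\mathbf x+\mathbf e_i\in S}(f(\mathbf x+\mathbf e_i)-f(\mathbf x))^2,\qquad \mathcal E(f)=\sum_it_i^2\mathcal E_i(f).$$

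Then $\langle f,(I-K)f\rangle=(2d)^{-1}\sum_i\mathcal E_i(f)$. By the Courant–Fischer theorem, if $\|f\|^2\le\Gamma\,\mathcal E(f)$ on some subspace of codimension at most one, then

$$1/\gamma\le 2d\,\Gamma\, t_{\max}^2.\tag{2.1}$$

In the other direction, let $\partial G$ be the set of edges leaving a nonempty proper subset $G$ of $S$. Testing with the indicator of $G$ gives

$$1/\gamma\ge d\min\{|G|,|S\setminus G|\}/|\partial G|.\tag{2.2}$$

The first lemma says that a slowly varying function cannot concentrate where a constraint is nearly tight.

**LEMMA 2.1.** *Let $\delta=1/(100d)$ and suppose $t_{\min}\ge100d$. Then for every $f$,*

$$\sum_{\mathbf x\in S,\ N(\mathbf x)>1-\delta}f(\mathbf x)^2\le 0.08\,\|f\|^2+\mathcal E(f).$$

*Proof.* Define $g=1/t_{\min}+\min\{\delta,1-N\}$ on $S$, and $g=0$ on the rest of $Z_+^d$. Then $0\le g\le2\delta$, and $g$ is nonincreasing in each coordinate.

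Suppose $\mathbf x\in S$ and $N(\mathbf x)=\langle\alpha_j,\mathbf x\rangle>1-\delta$. If $\mathbf x+\mathbf e_i\in S$, the difference $g(\mathbf x)-g(\mathbf x+\mathbf e_i)$ equals $N(\mathbf x+\mathbf e_i)-N(\mathbf x)$. Otherwise it is at least $1/t_{\min}$. In both cases it is at least $\alpha_{ji}$, so

$$\sum_i(x_i+1)(g(\mathbf x)-g(\mathbf x+\mathbf e_i))\ge N(\mathbf x)\ge 1/2.$$

At all other points of $S$ the left side is nonnegative. Multiply by $f(\mathbf x)^2$ and sum by parts, using the fact that $S$ is closed under decreasing a positive coordinate. Half the sum in the lemma is then at most

$$\sum_{\mathbf x\in S}g(\mathbf x)\Big[d f(\mathbf x)^2+\sum_{i:\,x_i>0}x_i\big(f(\mathbf x)^2-f(\mathbf x-\mathbf e_i)^2\big)\Big].$$

Since $x_i\le t_i$, we have $x_i(a^2-b^2)\le2x_ia(a-b)\le a^2+t_i^2(a-b)^2$ for real $a,b$. The last display is therefore at most $2\delta(2d\|f\|^2+\mathcal E(f))$. □

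## 3. Passage to the continuum.

In this section $m\ge1$ is an integer, $\eta=2^{-m}$, $n=4m+1$, and $M\ge C_0m^6$ is real, where $C_0$ is a sufficiently large absolute constant. For $k\ge0$ let $J_k=[kM,(k+2)M+n]$, an interval of length at most $3M$. We use Markov's inequality for polynomials: on an interval $J$, $\max|p'|\le2(\deg p)^2|J|^{-1}\max|p|$.

**LEMMA 3.1.** *There are a measure $\nu=\rho\,dx$ and functions $\chi_k\ge0$ on $\mathbf R_+$ with the following properties, in which $p$ is any polynomial of degree at most $4m$.*

(a) *$\sum_k\chi_k=1$, and $\chi_k$ is $M^{-1}$-Lipschitz and vanishes outside $J_k$.*

(b) *$\sum_{x\in Z_+}\chi_k(x)p(x)=\int\chi_kp\,d\nu$.*

(c) *$\max_{J_k}p^2\le Cm^4M^{-1}\int\chi_kp^2\,d\nu$.*

(d) *$\rho$ is continuous, $0.9\le\rho\le1.1$, and $H(x)=\nu([0,x])$ has a concave square root.*

*Proof.* Let $J$ be an interval with $M\le|J|\le3M$, and let $\chi\ge0$ satisfy $\chi(x)\ge(\operatorname{dist}(x,\partial J)-2n)/M$ on $J$. By Markov's inequality, $|p|\ge\frac12\max_J|p|$ on a subinterval of length $M/(64m^2)$. On the middle third of that subinterval, $\chi\ge1/(400m^2)$. Hence

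$$\max_Jp^2\le Cm^4M^{-1}\int_J\chi p^2\,dx.\tag{3.1}$$

Next let $\omega$ be the density of a sum of $n$ independent uniform variables on $[0,1]$. For bounded measurable $\varphi$ with compact support,

$$\sum_{x\in Z}(\varphi*\omega)(x)p(x)=\int(\varphi*\omega)p\,dx.\tag{3.2}$$

Indeed, $\hat\omega$ vanishes to order $n>\deg p$ at the nonzero multiples of $2\pi$. The periodization of $(\varphi*\omega)p$ is thus a continuous function whose nonconstant Fourier coefficients vanish.

Put $a(x)=\min\{1,\max\{x,0\}/M\}$ and $\sigma=a*\omega$, and define

$$\chi_0(x)=1-\sigma(x-M),\qquad \chi_k(x)=\sigma(x-kM)-\sigma(x-(k+1)M)\quad(k\ge1).$$

The function $\sigma$ is nondecreasing and $M^{-1}$-Lipschitz. It equals $0$ on $(-\infty,0]$ and $1$ on $[M+n,\infty)$. This gives (a). Since $a-n/M\le\sigma\le a$, inequality (3.1) applies to $\chi_k$ on $J_k$, so (c) will follow from (d).

We shall take $\rho=1$ on $[M,\infty)$. For $k\ge1$ the function $\chi_k$ vanishes on $(-\infty,M]$, and (b) is then a case of (3.2).

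For $k=0$, let $\kappa(x)=\int_x^\infty\omega$. The difference $\chi_0-\kappa=(1_{[0,\infty)}-a(\cdot-M))*\omega$ vanishes on $(-\infty,0]$, and (3.2) applies to it. Thus

$$e(p):=\sum_{x\in Z_+}\chi_0p-\int_0^\infty\chi_0p\,dx=\sum_{x\in Z_+}\kappa p-\int_0^\infty\kappa p\,dx.$$

As $\kappa$ decreases from $1$ to $0$ on $[0,n]$,

$$|e(p)|\le\int_0^n|(\kappa p)'|\,dx\le(1+32nm^2/M)\max_{[0,M]}|p|\le2\max_{[0,M]}|p|.$$

Let $q$ be the polynomial of degree at most $4m$ for which $e(p)=\int_0^Mpq\,(1-x/M)\,dx$ for all $p$. Set $\rho=1+(1-x/M)q$ on $[0,M]$. Since $\chi_0=1$ there, (b) holds for $k=0$.

By (3.1), with maxima taken over $[0,M]$,

$$\max q^2\le Cm^4M^{-1}e(q)\le Cm^4M^{-1}\max|q|.$$

Consequently $|\rho-1|\le Cm^4/M$ and, by Markov's inequality, $M|\rho'|\le Cm^6/M$. Both bounds are at most $0.1$ when $C_0$ is large. Then $2H\rho'\le0.22\le\rho^2$ on $(0,M)$, and $\rho'=0$ beyond $M$. Since $(\sqrt H)'$ is continuous on $(0,\infty)$ and $(\sqrt H)''=(2H\rho'-\rho^2)/(4H^{3/2})$ away from $M$, (d) follows. □

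Property (d) is what allows us to apply the following result [10, Theorem 1.1 with $k=2$]. Let $\mu$ have density $e^{-\phi}$ on the positive orthant, and suppose that $\phi(s_1^2,\dots,s_d^2)$ is convex in $\mathbf s$ there. Then every locally Lipschitz, integrable $F$ with $\int F\,d\mu=0$ satisfies

$$\int F^2\,d\mu\le4\sum_i\int y_i^2(\partial_iF)^2\,d\mu.\tag{3.3}$$

**LEMMA 3.2.** *Let $\boldsymbol\nu=\nu_1\otimes\cdots\otimes\nu_d$, where each factor satisfies (d). Let $u>0$ be smooth on $\mathbf R_+^d$, with $-\log u$ convex and nondecreasing in each coordinate. Put $v_i=-\partial_i\log u$ and $\Lambda_i=\partial_i+v_i$. If $\Psi$ is Lipschitz with compact support and $\int\Psi u\,d\boldsymbol\nu=0$, then in $L^2(\boldsymbol\nu)$*

$$\|\Psi\|^2\le6\sum_i\|x_i\Lambda_i\Psi\|^2.$$

*Proof.* In the coordinates $y_i=H_i(x_i)$, the measure $u^2\boldsymbol\nu$ has density $e^{-\phi}$ with $\phi=-2\log u$. Each $x_i=H_i^{-1}(s_i^2)$ is convex in $s_i$, being the inverse of an increasing concave function. So the hypothesis of (3.3) holds. Apply it to $F=\Psi/u$. We have $u\,\partial F/\partial x_i=\Lambda_i\Psi$ and $y_i\,\partial/\partial y_i=(H_i/\rho_i)\,\partial/\partial x_i$, and $H_i/\rho_i\le11x_i/9$. □

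We return to one dimension and construct an extension operator. For a function $\psi$ on $Z_+$, let $\Pi_k\psi$ be the polynomial $p$ of degree at most $2m$ minimizing $\sum_x\chi_k(x)(\psi(x)-p(x))^2$. Define

$$P\psi=\sum_k\chi_k\,\Pi_k\psi\quad\text{on }\mathbf R_+.$$

This operator reproduces polynomials of degree at most $2m$, and $P\psi(x)$ depends only on the values of $\psi$ within $3M$ of $x$. By convexity and (b),

$$\int(P\psi)^2d\nu\le\sum_k\int\chi_k(\Pi_k\psi)^2d\nu=\sum_k\sum_x\chi_k(\Pi_k\psi)^2\le\sum_x\psi^2.$$

So $P$ is a contraction from $\ell^2(Z_+)$ to $L^2(\nu)$. By (b) again, its adjoint is $P^*\Psi=\sum_k\chi_k\Pi_k'\Psi$, where $\Pi'_k$ is the corresponding least squares fit in $L^2(\chi_k\nu)$. Thus $P^*$ has the same reproducing and locality properties.

Finally, (a), (c), and Markov's inequality give

$$\max_{J_k}|(\chi_k\Pi_k\psi)'|^2\le Cm^8M^{-3}\sum_x\chi_k\psi^2.$$

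Each point lies in at most three of the $J_k$, so

$$\|(P\psi)'\|\le Cm^4M^{-1}\|\psi\|.\tag{3.4}$$

Let $W_k=\{x\ge0:|x-kM|\le7M\}$. Each point lies in at most $15$ of these windows. Write $\|\cdot\|_{W_k}$ for the $\ell^2$ norm on the integers of $W_k$, and measure the roughness of $\psi$ by

$$s(\psi)^2=\sum_k\min_{\deg p\le m}\|\psi-p\|_{W_k}^2.$$

Call a real function *$\Theta$-regular* if it extends holomorphically to the strip $|\operatorname{Im}z|<16M$ with modulus at most $\Theta$.

**LEMMA 3.3.** *Let $\psi\in\ell^2(Z_+)$.*

(i) *$\|\psi-P^*P\psi\|\le Cs(\psi)$.*

(ii) *If $w$ is $\Theta$-regular, then $\|wP\psi-P(w\psi)\|\le C\Theta(s(\psi)+\eta\|\psi\|)$.*

(iii) *Let $u>0$ be $2$-regular with $|u'/u|\le1/M$, and put $\Lambda=d/dx-u'/u$. For any constants $c_k$ let*

$$Q=\sum_k\big(\|\psi-c_ku\|_{W_k}^2+\eta^2Mc_k^2\big).$$

*Then $s(\psi)^2\le CQ$ and $\|\Lambda P\psi\|^2\le Cm^8M^{-2}Q$.*

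*Proof.* Let $I_k=[kM,(k+1)M)$. Each operator $R$ used below is bounded, and the values of $R\varphi$ on $I_k$ depend only on those of $\varphi$ on $W_k$. Hence

$$\|1_{I_k}R\varphi\|\le\|R\|\,\|\varphi\|_{W_k}.\tag{3.5}$$

If $w$ is $\Theta$-regular and $w_k$ is its Taylor polynomial of degree $m$ at $kM$, Cauchy's estimates give $|w-w_k|\le\Theta\eta$ on the disc of radius $8M$ about $kM$. It follows that $|(w-w_k)'|\le\Theta\eta/M$ on $W_k$. Let $p_k$ be the minimizing polynomial in the definition of $s(\psi)$, and note that $\|p_k\|_{W_k}\le\|\psi\|_{W_k}$.

For (i), the operator $R=I-P^*P$ has norm at most $1$ and annihilates $p_k$. Apply (3.5) to $\psi-p_k$ and sum the squares.

For (ii), the operator $R=wP-Pw$ has norm at most $2\Theta$. Since $w_kp_k$ has degree at most $2m$,

$$Rp_k=(w-w_k)Pp_k-P((w-w_k)p_k).$$

By (3.5) for $P$, this has norm at most $2\Theta\eta\|\psi\|_{W_k}$ on $I_k$. Add the bound (3.5) for $R(\psi-p_k)$ and sum the squares.

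For (iii), let $u_k$ be the Taylor polynomial of $u$. The first assertion follows by using $c_ku_k$ in the definition of $s(\psi)$. For the second, $R=\Lambda P$ has norm at most $Cm^4/M$ by (3.4). Since $\Lambda u=0$ and $Pu_k=u_k$,

$$Ru=R(u-u_k)-\Lambda(u-u_k).$$

This has norm at most $Cm^4M^{-1}\eta\sqrt M$ on $I_k$. Write $\psi=(\psi-c_ku)+c_ku$ and use (3.5) once more. □

## 4. Application to simulation and counting.

We now combine the one-dimensional operators, with a separate scale $M_i$ for each coordinate.

**THEOREM 4.1.** *There is an absolute constant $C$ such that, if $r\le e^d$ and*

$$t_{\min}\ge Cd\log(dr)\log^6d,\tag{4.1}$$

*then $1/\gamma\le Cd^3t_{\max}^2$.*

*Remark.* A box has $1/\gamma$ of order $dt_{\max}^2$, so the power of $t_{\max}$ is optimal, and the power of $d$ is too large by at most two.

*Proof.* Let $m=\lceil C_1\log d\rceil$, where the absolute constant $C_1$ will be chosen at the end. The constants $C$ in (4.2)–(4.6) do not depend on $C_1$. Put

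$$\delta=\frac1{100d},\qquad L=m+\log(10r),\qquad\lambda=\frac{2L}\delta,\qquad M_i=\frac{t_i}{16\lambda}.$$

When the constant in (4.1) is large in terms of $C_0$ and $C_1$, we have $M_i\ge C_0m^6$ for all $i$, and $t_{\min}\ge100d$. Let $\nu_i$, $P_i$, and $s_i$ be the objects of section 3 for the scale $M_i$, acting on coordinate $i$. For a function of several variables, $s_i^2$ is summed or integrated over the remaining ones.

*Step 1: a smooth weight.* Define

$$u=\Big(1+\sum_{j=1}^rE_j\Big)^{-1},\qquad E_j(\mathbf x)=\exp\big(\lambda(\langle\alpha_j,\mathbf x\rangle-1)+L\big).$$

Then $0<u\le1$, and $-\log u$ is convex and nondecreasing in each coordinate. Also

$$u\ge0.9\ \text{ where }N\le1-\delta,\qquad u\le\eta\ \text{ where }N\ge1.$$

The functions $v_i=-\partial_i\log u=\lambda u\sum_j\alpha_{ji}E_j$ satisfy $0\le v_i\le\lambda/t_i=1/(16M_i)$.

If one coordinate $x_l$ is given an imaginary part of modulus less than $16M_l$, every $E_j$ has argument in $(-1,1)$. Since $\cos 1>1/2$, we then have $|1+\sum E_j|\ge\frac12(1+\sum|E_j|)$. So in each coordinate separately, $u$ is $2$-regular and $v_i$ is $(2\lambda/t_i)$-regular.

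*Step 2: estimates along lines.* Given $f$ on $S$, let $\psi=uf$ on $S$ and $\psi=0$ on the rest of $Z_+^d$. Put

$$\varepsilon_i^2=\lambda^{-2}t_i^2\mathcal E_i(f)+\eta^2\|f\|^2.$$

Fix a lattice line in direction $i$ and a window $W_k$ on it. There are two cases.

If all lattice points of the window lie in $S$, let $c_k$ be the mean of $f$ over them. Then $M_ic_k^2\le\|f\|_{W_k}^2$. By the Cauchy–Schwarz inequality, $\|\psi-c_ku\|^2_{W_k}\le\|f-c_k\|_{W_k}^2$ is at most $CM_i^2$ times the sum of the squared increments of $f$ in the window.

Otherwise let $c_k=0$. Some point of the window has $u\le\eta$, and $\log u$ varies by less than $1$ over the window. So $\|\psi\|^2_{W_k}\le e^2\eta^2\sum_{W_k\cap S}f^2$.

The quantities $Q$ of Lemma 3.3(iii), summed over all lines in direction $i$, are therefore at most $C\varepsilon_i^2$. Hence

$$s_i(\psi)\le C\varepsilon_i,\qquad t_i\|\Lambda_iP_i\psi\|\le C\lambda m^4\varepsilon_i.\tag{4.2}$$

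*Step 3: the extension retains its norm.* For $J\subset\{1,\dots,d\}$ let $P_J=\prod_{j\in J}P_j$. This is a contraction into $L^2$ of the product measure with factors $\nu_j$ for $j\in J$ and counting measure elsewhere. Let $P$ now denote the full product, and put $\Psi=P\psi$.

The operators $P_j^*P_j$ are commuting contractions with product $P^*P$. Telescoping and Lemma 3.3(i) give $\|\psi-P^*P\psi\|\le C\sum_j\varepsilon_j$. Thus

$$\|\psi\|\le\|\Psi\|+C\sum_j\varepsilon_j.\tag{4.3}$$

*Step 4: the extension has small derivatives.* For $j\notin J$ we have $s_j(P_J\psi)\le s_j(\psi)$. This is because $s_j^2$ is a sum of squared norms of linear operators acting on coordinate $j$ alone, and these commute with the contraction $P_J$.

Let $P_{-i}=\prod_{j\ne i}P_j$. It commutes with $\partial_i$, so

$$\Lambda_i\Psi=P_{-i}\Lambda_iP_i\psi+(v_iP_{-i}-P_{-i}v_i)P_i\psi.$$

The last term telescopes into a sum over $j\ne i$ of terms

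$$P_{J'}(v_iP_j-P_jv_i)P_J\psi,$$

where $J$, $\{j\}$, and $J'$ partition the coordinates. Apply Lemma 3.3(ii) in coordinate $j$, with the other coordinates fixed, and integrate the square. Such a term has norm at most

$$C(\lambda/t_i)(s_j(\psi)+\eta\|\psi\|)\le C(\lambda/t_i)\varepsilon_j.$$

The function $\Psi$ is Lipschitz, and on its support $x_i\le t_i+3M_i\le2t_i$. With (4.2) we obtain

$$\|x_i\Lambda_i\Psi\|\le C\lambda\Big(m^4\varepsilon_i+\sum_j\varepsilon_j\Big).\tag{4.4}$$

*Step 5: conclusion.* Restrict $f$ by the single linear condition $\int\Psi u\,d\boldsymbol\nu=0$. Lemma 3.2, (4.3), and (4.4) yield

$$\|\psi\|^2\le C\lambda^2(m^8+d^2)\sum_j\varepsilon_j^2=C(m^8+d^2)\big(\mathcal E(f)+d\lambda^2\eta^2\|f\|^2\big).\tag{4.5}$$

On the other hand, Lemma 2.1 and the lower bound on $u$ give

$$\|\psi\|^2\ge0.7\|f\|^2-\mathcal E(f).\tag{4.6}$$

Since $r\le e^d$, we have $\lambda\le200d(m+d+3)$, while $\eta=2^{-m}$. We can therefore fix $C_1$ so that the coefficient of $\|f\|^2$ in (4.5) is at most $1/4$ for every $d\ge2$. With this choice $m^8\le Cd^2$. Thus $\|f\|^2\le Cd^2\mathcal E(f)$ on a subspace of codimension at most one, and (2.1) completes the proof. □

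The corresponding bound for annealing at a fixed temperature follows by comparison. Let $U:S\to\mathbf R$ be an objective function with $h=\max U-\min U$. For $\beta\ge0$ let $\mu_\beta\propto e^{-\beta U}$. Let $K_\beta$ be the Metropolis chain for $\mu_\beta$ with proposal $K$, and put $T_\beta=e^{K_\beta-I}$, as in [4].

**COROLLARY 4.1.** *Under the hypotheses of Theorem 4.1, $T_\beta^n(\mathbf x,\cdot)$ is within $\varepsilon$ of $\mu_\beta$ in total variation whenever*

$$n\ge Cd^3t_{\max}^2e^{\beta h}\log\frac1{\varepsilon\sqrt{\mu_\beta(\mathbf x)}}.$$

*Proof.* The Dirichlet form of $K_\beta$ is at least $(\min\mu_\beta)\langle f,(I-K)f\rangle$. The variance of $f$ under $\mu_\beta$ is at most $(\max\mu_\beta)\min_a\|f-a\|^2$. Hence the gap $\gamma_\beta$ of $K_\beta$ is at least $e^{-\beta h}\gamma$. The total variation distance is at most $e^{-n\gamma_\beta}/\sqrt{\mu_\beta(\mathbf x)}$; see [3] or [4, section 2]. □

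The next two examples show how far (4.1) could be weakened.

**EXAMPLE 4.1** (Few constraints). *Let $d=2k\ge4$, let $t$ be a positive integer, and constrain $(\mathbf x,\mathbf y)\in Z_+^k\times Z_+^k$ by*

$$kx_i+y_1+\cdots+y_k\le kt,\qquad i=1,\dots,k.$$

*Then $r=d/2$, $t_{\min}=t$, $t_{\max}=kt$, and $1/\gamma\ge(1+1/t)^{d/2}$.*

To see this, let $G=\{\mathbf y=0\}$, so that $|G|=(t+1)^k$. Whenever $1\le\sum y_j\le k$, there are exactly $t^k$ choices of $\mathbf x$. Hence $|\partial G|=kt^k$ and $|S\setminus G|\ge2^kt^k\ge|G|$, and (2.2) gives the claim. In particular, $1/\gamma$ is not bounded by a polynomial in $d$ and $t_{\max}$ when $t=o(d/\log d)$.

**EXAMPLE 4.2** (Many constraints). *Let $d=2k$ with $k$ even, let $v$ be an integer with $1\le v\le d/60$, and put $t=d(v-\frac14)$. Require that any $k$ coordinates have sum at most $t$. Then $r\le2^d$, every $t_i$ equals $t$, and $1/\gamma\ge\exp(cd^3/t^2)$.*

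Put $s=t-kv=k(v-\frac12)$, and let $\ell(\mathbf x)$ be the number of coordinates that are at least $v$. The sum of the $k$ largest coordinates is at most $ka+\sum_i\max\{x_i-a,0\}$ for every $a$. Take $a=v-1$ if $\ell\le k$, and $a=v$ if $\ell\ge k$. This shows that the number of points of $S$ with a given value of $\ell$ is at least

$$w_\ell=\binom d\ell v^{d-\ell}\binom{s+\max\{\ell,k\}}{\ell},$$

with equality when $\ell=k$.

Let $p=\lfloor k/(30v)\rfloor\ge1$. For $0\le j<p$,

$$\frac{w_{k+j+1}}{w_{k+j}}=\frac{(k-j)(s+k+j+1)}{v(k+j+1)^2},\qquad\frac{w_{k-j-1}}{w_{k-j}}=\frac{v(k-j)^2}{(k+j+1)(s+j+1)}.$$

Since $s+k=k(v+\frac12)$ and $s\ge k/2$, both ratios are at least $(1+\frac1{2v})(1-\frac{5p}k)\ge1+\frac1{4v}$.

For $G=\{\ell<k\}$ we have $|G|\ge w_{k-p}$, $|S\setminus G|\ge w_{k+p}$, and $|\partial G|\le kw_k$. By (2.2),

$$1/\gamma\ge\Big(1+\frac1{4v}\Big)^p\ge\exp(cd/v^2),$$

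as claimed. Thus no condition $t_{\min}\ge d^{3/2-\varepsilon}$ guarantees a polynomial bound for all $r\le 2^d$.

We turn to counting. Here $A$ and $\mathbf b$ have integer entries written in binary, so $t_{\max}$ may be exponential in the size of the input.

**PROPOSITION 4.1.** *Suppose $r\le2^d$ and (4.1) holds with a sufficiently large constant. There is a randomized algorithm that, with probability at least $3/4$, estimates $|S|$ to relative error $\varepsilon$. There is also one that samples within total variation distance $\varepsilon$ of the uniform distribution on $S$. Both run in time polynomial in $1/\varepsilon$ and the size of the input.*

*Proof.* Let $t_0\ge100d$ be the right side of (4.1) for $r+d\le e^d$ constraints. We may assume $t_{\min}\ge t_0$. Choose an integer $t_*\ge\max\{t_0,100d^2\}$ with $t_*=O(d^3)$, and put

$$q_i=\max\{1,\lfloor t_i/t_*\rfloor\},\qquad N'(\mathbf y)=N(q_1y_1,\dots,q_dy_d).$$

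The packing set $S'=\{\mathbf y\in Z_+^d:N'(\mathbf y)\le1\}$ has parameters $t_i'=t_i/q_i\in[t_0,2t_*]$.

The boxes $\{\mathbf x\in Z_+^d:\lfloor x_i/q_i\rfloor=y_i\text{ for all }i\}$, for $\mathbf y\in S'$, are disjoint, have equal size, and cover $S$. The box of $\mathbf y$ lies in $S$ if $N'(\mathbf y)\le1-\delta$, because $\sum_i(q_i-1)/t_i\le d/t_*\le\delta$. By Lemma 2.1 with $f=1$, this holds for at least $9/10$ of the points of $S'$. Rejection sampling therefore reduces both problems to $S'$.

Let $N_0(\mathbf y)=\max_iy_i/t_i'$, so that $N_0\le N'\le dN_0$. Define

$$S_k=\{\mathbf y\in Z_+^d:\max\{N_0(\mathbf y),(1-\delta)^kN'(\mathbf y)\}\le1\}.$$

These sets increase from $S_0=S'$ to a box, which is reached by $k=\lceil100d\log d\rceil$. Each has $r+d$ constraints and the same parameters $t'_i$. By Corollary 4.1 with $\beta=0$, each can be sampled almost uniformly in polynomial time, starting from the origin.

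Every point of $S_{k+1}$ at which the defining maximum is at most $1-\delta$ belongs to $S_k$. So Lemma 2.1 gives $|S_k|\ge0.9|S_{k+1}|$. Estimate each of these ratios by sampling, to relative error $c\varepsilon/(d\log d)$, and multiply the estimates by the size of the box. This is the usual product estimator [8]. □

The last proposition adapts the familiar reduction that enlarges each vertex of a graph in order to favor large independent sets.

**PROPOSITION 4.2.** *Fix $0<\varepsilon<1$. It is NP-hard to approximate $|S|$ within a factor of $2$, even when $A$ is a $0$–$1$ matrix, $r\le d^2$, and $t_{\min}\ge d^{1-\varepsilon}$.*

*Proof.* Given a graph on $n$ vertices, put $t=(n(n+4))^{\lceil1/\varepsilon\rceil}$ and assign $k=(n+4)t$ variables to each vertex. Require each variable to be at most $t$. Require any two variables belonging to adjacent vertices to have sum at most $2t-1$. Then $d=nk\le t^{1+\varepsilon}$, $r\le d^2$, and $t_{\min}=t\ge d^{1-\varepsilon}$.

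A point of $\{0,\dots,t\}^d$ is feasible exactly when the vertices having some variable equal to $t$ form an independent set. Hence

$$|S|=t^d\sum_{I\text{ independent}}z^{|I|},\qquad z=(1+1/t)^k-1\ge2^{n+3}.$$

If the independence number is $a$, then $z^a\le|S|/t^d\le2^nz^a$. An estimate within a factor of $2$ therefore determines $a$. □

## 5. Conclusions.

For packing systems with polynomially many constraints, the exponential factor in the bound of [4] is needed in the worst case below width of order $d/\log d$, in the sense that no polynomial can replace it. Above width of order $d\log^7d$ it can be replaced by a polynomial. Approximate counting passes from NP-hard to tractable at the same power of $d$.

We have not determined the correct logarithmic factors, nor whether $d^3$ in Theorem 4.1 can be lowered to $d$. The threshold for superpolynomially many constraints is also left open. Theorem 4.1 gives $d^{1+o(1)}$ as long as $\log r=d^{o(1)}$, whereas Example 4.2 forces $d^{3/2-o(1)}$ when $r$ may be as large as $2^d$. It would be interesting to know whether the factor $\log(dr)$ in (4.1) can be replaced by its square root.
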